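# Stable Points in Strategic Classification from a Dimension Count

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a population adapts to a classifier, it is natural to ask whether retraining has a point of rest. Jagadeesan, Mendler-Dünner and Hardt showed that it does whenever the response satisfies *aggregate smoothness*. Their proof rests on Brouwer's fixed point theorem. In this work, we give a self-contained proof that fits on a page. Its central step is that a homogeneous linear system with more unknowns than equations has a nonzero solution. We write down one such system on a grid and find an approximate equilibrium where the solution is largest. The argument covers every dimension and every compact convex parameter set, with no triangulation, induction on the dimension, smooth approximation or integration. We also show that the existence theorem implies Brouwer's theorem, so a proof that cites Brouwer defers the whole difficulty.

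## 1 Introduction

People who are subject to a decision rule adapt to it, and the data on which the rule was trained then cease to describe them. Retraining prompts a new round of adaptation. The theory of *performative prediction* [Perdomo et al., 2020] studies this loop through its *stable points*, the classifiers that the decision-maker has no reason to revise after seeing the data they induce.

In strategic classification [Hardt et al., 2016], the existence of such points depends on how agents are modeled. Jagadeesan et al. [2021] showed that mixing perfectly rational agents with any positive fraction of non-strategic ones can destroy all locally stable points. Their main existence result (Theorem 7 of the arXiv version) identifies a remedy: if the population's response is smooth in aggregate, then a locally stable point exists, however the individual agents behave.

They prove this by applying Brouwer's theorem to a projected gradient step. The reduction takes a few lines, but a reader who wants the entire argument must then work through a proof of Brouwer's theorem. Our aim is to simplify the entire argument.

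### 1.1 Our work

**A proof by linear algebra.** Finding a stable point amounts to finding a zero of a vector field that points inward on the boundary of a cube. We place a grid in the cube and color it like a checkerboard, so that even points outnumber odd points by one. We attach an unknown to each even point and a linear equation to each odd point. This system has a nonzero solution, and one inequality shows that the field nearly vanishes where that solution is largest.

**What a citation of Brouwer conceals.** We show that the fixed points of any continuous self-map of a compact convex set in $\mathbb R^d$ are, after rescaling, the locally stable points of a classification problem satisfying aggregate smoothness. Every proof of the existence theorem therefore yields a proof of Brouwer's theorem. For this reason we compare proofs with their fixed point argument included.

### 1.2 Related work

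Perdomo et al. [2020] obtain stable points for convex losses from Kakutani's theorem. Anagnostides et al. [2026] encode general fixed point problems as stability problems with a quadratic loss, and Section 3 is a counterpart of their reduction for the 0-1 loss. In abstract form, the statement we prove is the variational inequality theorem of Hartman and Stampacchia [1966]. Its equivalence with Brouwer's theorem is classical; see Gourdel et al. [2026].

The simplest complete proofs known to us combine the projection argument with an elementary proof of Brouwer's theorem. The combinatorial proofs, through Sperner's lemma [Knaster et al., 1929] or Hex [Gale, 1979], construct fine triangulations, determine how the simplices meet, and then follow a path or count parities by induction on the dimension. Takeuchi and Suzuki [2011] give a fully explicit version in six lemmas. The analytic proofs first approximate by smooth maps. They then use either the inverse function theorem and change of variables [Milnor, 1978; Rogers, 1980], or a Jacobian identity and integration by parts [Lax, 1999]. We replace these steps with one matrix identity and one underdetermined linear system.

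Our technique is closest to the proof of the sensitivity conjecture by Huang [2019]. We borrow his signed matrix whose square is scalar, and his device of inspecting the largest entry of a vector. Weighted forms of the matrix appear in Karasev [2019] and Mathews [2019]. Knuth [2019], following Ben-David, phrases Huang's argument as a count of equations and unknowns. The guiding principle goes back to Atiyah [1970], who used Clifford multiplication by a nowhere vanishing vector field to show that the Euler characteristic is zero. The two alternating pairings of a line that we use are familiar from Su et al. [1979], and we treat constraints through the normal map [Robinson, 1992]. Our contribution is to combine these ideas in Lemma 3, where the weights and pairings vary with the field. We are not aware of an earlier fixed point proof of this form.

### 1.3 Setup and basic notation

We use the model of Jagadeesan et al. [2021]. Agents have features $x\in X\subseteq\mathbb R^m$ and labels $y\in\{0,1\}$, drawn from a continuous base distribution. A classifier $f_\theta:X\to\{0,1\}$ has weights $\theta$ in a nonempty compact convex set $\Theta\subseteq\mathbb R^d$. A possibly randomized mapping $M$ assigns each agent a response type $t$, and the agent reports features $\mathcal R_t(x,\theta)$. We write $\mathcal D(\theta;M)$ for the resulting distribution of reported features and labels. The *decoupled performative risk* and its gradient on the diagonal are

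$$
\mathrm{DPR}(\theta,\theta')=\mathbb E_{(x,y)\sim\mathcal D(\theta;M)}\,\mathbf 1\{y\ne f_{\theta'}(x)\},
\qquad
g(\theta)=\nabla_{\theta'}\mathrm{DPR}(\theta,\theta')\big|_{\theta'=\theta}.
$$

**Property 1** (Aggregate smoothness). The gradient $\nabla_{\theta'}\mathrm{DPR}(\theta,\theta')$ exists and is continuous on $\Theta\times\Theta$.

A point $\theta$ is *locally stable* if it is a local minimum or a stationary point of the problem $\min_{\theta'\in\Theta}\mathrm{DPR}(\theta,\theta')$. As usual in constrained optimization, stationarity means

$$
\langle g(\theta),z-\theta\rangle\ge0\qquad\text{for all }z\in\Theta. \tag{1}
$$

These points are exactly the fixed points of projected repeated gradient descent, and they include the local minima. Joint continuity and constrained stationarity are the conventions on which the original proof relies. Appendix A shows that the theorem needs both.

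## 2 Stable points from a dimension count

We prove the following result.

**Theorem 1** (Jagadeesan et al., 2021). *For any base distribution and any parameter set $\Theta$ as above, every mapping $M$ with aggregate smoothness admits a locally stable point.*

The proof uses only the continuity of $g$. This section states its steps, and Appendix B proves them in full.

### 2.1 Signed moves on the lattice

There are two ways to split $\mathbb Z$ into pairs of neighbors: every even number is paired with its successor, or every even number with its predecessor. For $k\in\mathbb Z^d$, a coordinate $j$ and a sign $s\in\{+1,-1\}$, we define the partner of $k$ and an accompanying sign by

$$
m_j^s(k)=k+s(-1)^{k_j}e_j,
\qquad
\varepsilon_j(k)=(-1)^{k_1+\dots+k_{j-1}},
$$

where $e_j$ is the $j$th unit vector. A vector $a\in\mathbb R^d$ selects a pairing in each coordinate through $s_j=\operatorname{sign}(a_j)$, with $\operatorname{sign}(0)=+1$. It thereby defines a linear operator on functions $\varphi:\mathbb Z^d\to\mathbb R$:

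$$
(C_a\varphi)(k)=\sum_{j=1}^d|a_j|\,\varepsilon_j(k)\,\varphi\big(m_j^{s_j}(k)\big). \tag{2}
$$

**Lemma 2.** *For all $a,b\in\mathbb R^d$ and $\varphi:\mathbb Z^d\to\mathbb R$:*

*a) $C_aC_a\varphi=\|a\|_2^2\,\varphi$.*

*b) If $|\varphi|\le1$ everywhere, then $|C_a\varphi-C_b\varphi|\le\|a-b\|_1$ everywhere.*

Part (a) is the weighted form of Huang's identity. Part (b) holds because a pairing switches only when its weight is zero.

### 2.2 Inward fields on a grid

Call two lattice points *adjacent* if they differ by some $\pm e_j$. The next lemma carries the substance of the proof.

**Lemma 3.** *Let $n\ge2$ be even and $G=\{-n,\dots,n\}^d$. Suppose that $v:G\to\mathbb R^d$ satisfies*

1. *$k_jv_j(k)\le0$ whenever $|k_j|=n$, and*
2. *$\|v(k)-v(\ell)\|_1\le\omega$ whenever $k,\ell\in G$ are adjacent.*

*Then $\|v(k)\|_2\le\sqrt d\,\omega$ for some $k\in G$.*

*Proof sketch.* Counting gives a nonzero $\varphi$ on the even points with $(C_{v(\ell)}\varphi)(\ell)=0$ at every odd point $\ell$. Let $k$ maximize $|\varphi|$ and put $a=v(k)$. Since $v$ varies slowly, $C_a\varphi$ is small at the neighbors of $k$. Hence $(C_aC_a\varphi)(k)=\|a\|_2^2\,\varphi(k)$ is small too. The details are in Appendix B.2.

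### 2.3 From the grid to a stable classifier

Let $P$ be the Euclidean projection onto $\Theta$, and consider the field

$$
F(w)=Pw-g(Pw)-w,\qquad w\in\mathbb R^d. \tag{3}
$$

It points inward on the boundary of a large cube. Lemma 3, applied on finer and finer grids, shows that it has a zero $w$. The point $Pw$ is then locally stable (Appendix B.3).

## 3 Limitations of black-box proofs

One might hope that the special form of the 0-1 loss makes Theorem 1 easier than a general fixed point theorem. The following populations show that it does not.

**Setup 1.** Let $\Theta\subset(0,\tfrac12)^d$ be nonempty, compact and convex, and let $T:\Theta\to\mathbb R^d$ be continuous. Take $X=\bigcup_{j=1}^d[2j,2j+1]$ and write its points as $2j+r$ with $r\in[0,1]$. The classifiers and the base density are

$$
f_\theta(2j+r)=\mathbf 1\{r\ge\theta_j\},
\qquad
p(2j+r,y)=\frac{1+(2y-1)\sin2\pi r}{2d}.
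$$

In response to $f_\theta$, every agent keeps $j$ and replaces $r$ by $r+T_j(\theta)$ modulo $1$.

The acceptance regions are closed and the decision boundaries have measure zero, as Jagadeesan et al. [2021] require.

**Proposition 4.** *Setup 1 satisfies aggregate smoothness. If $T(\Theta)\subseteq\Theta$, its locally stable points are exactly the fixed points of $T$.*

The proof is in Appendix C. Any compact convex subset of $\mathbb R^d$ can be scaled and translated into $(0,\frac12)^d$. Thus Theorem 1 implies Brouwer's theorem, even when it is restricted to one feature and one response type.

## 4 Discussion

The proof separates two roles. The extra even point of the grid supplies existence, and aggregate smoothness ensures that neighboring equations nearly agree. The argument does not give an efficient algorithm, since the grid is exponentially large in $d$. This is in line with the hardness results of Anagnostides et al. [2026].

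## A Additional discussion of assumptions

The two examples below justify the conventions of Section 1.3. They are not used in the proof of Theorem 1.

### A.1 Stationarity at the boundary

The theorem would fail if "stationary" meant $g(\theta)=0$. Consider Setup 1 with $\Theta=[\frac18,\frac38]^2$ and $T(\theta)=(\theta_1-\frac14,\;2\theta_2-\frac34)$. Formula (5) below gives $g(\theta)=\frac12(1,-\cos2\pi\theta_2)$, which never vanishes.

The only solution of (1), and hence the only candidate for a local minimum, is $\theta=(\frac18,\frac14)$. For this $\theta$ we have $\partial_{\theta_2'}\mathrm{DPR}(\theta,\theta')=\frac12\cos2\pi\theta_2'$. So the risk has a strict maximum in the second coordinate at $\theta_2'=\frac14$, and $\theta$ is not a local minimum.

### A.2 Joint continuity

The theorem would also fail if the gradient were only continuous in each argument separately. Let $X=[-\pi,\pi]$, $\Theta=[-1,1]$ and $f_\theta(x)=\mathbf 1\{x\ge\theta\}$. Put

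$$
h_\theta(x)=\begin{cases}\cos x,&\theta\ge0,\\[2pt] \cos x-\dfrac{4\theta x}{\theta^2+x^2},&\theta<0,\end{cases}
\qquad
p_\theta(x,y)=\frac{4+(2y-1)h_\theta(x)}{16\pi}.
$$

Since $|h_\theta|\le3$ and $\int_Xh_\theta=0$, each $p_\theta$ is a positive density that gives mass $\frac12$ to each label. Take $p_0$ as the base density. Let an agent at a given quantile of $p_0(\cdot\mid y)$ move to the same quantile of $p_\theta(\cdot\mid y)$, so that the induced density is $p_\theta$.

Then $\partial_{\theta'}\mathrm{DPR}(\theta,\theta')=h_\theta(\theta')/(8\pi)$, which is separately continuous. However, $g<0$ on $[-1,0)$ and $g>0$ on $[0,1]$, so (1) has no solution.

## B Proofs for Section 2

### B.1 Proof of Lemma 2

(a) Write $m_j=m_j^{s_j}$ and $(A_j\varphi)(k)=\varepsilon_j(k)\varphi(m_jk)$, so that $C_a=\sum_j|a_j|A_j$. The map $m_j$ reads and changes only the $j$th coordinate, and it flips the parity of that coordinate. Hence the $m_j$ are commuting involutions. Moreover, $\varepsilon_j(m_ik)$ equals $-\varepsilon_j(k)$ if $i<j$, and $\varepsilon_j(k)$ otherwise. From

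$$
(A_iA_j\varphi)(k)=\varepsilon_i(k)\,\varepsilon_j(m_ik)\,\varphi(m_jm_ik)
$$

we get $A_j^2=I$, and $A_iA_j=-A_jA_i$ for $i\ne j$. Expanding the square gives $C_a^2=\sum_ja_j^2\,I$.

(b) Let $t^\pm=\max(\pm t,0)$. The $j$th term of (2) equals

$$
\varepsilon_j(k)\big[a_j^+\varphi(m_j^{+1}k)+a_j^-\varphi(m_j^{-1}k)\big].
$$

Replacing $a$ by $b$ changes it by at most $|a_j^+-b_j^+|+|a_j^--b_j^-|=|a_j-b_j|$. ∎

### B.2 Proof of Lemma 3

Call $k$ even or odd according to the parity of $k_1+\dots+k_d$. The grid has one more even point than odd points, because

$$
\sum_{k\in G}(-1)^{k_1+\dots+k_d}=\Big(\sum_{i=-n}^n(-1)^i\Big)^d=1.
$$

Consider functions $\varphi:\mathbb Z^d\to\mathbb R$ that vanish outside the even points of $G$, and impose

$$
(C_{v(\ell)}\varphi)(\ell)=0\qquad\text{for every odd }\ell\in G.
$$

This homogeneous linear system has more unknowns than equations, so it has a solution $\varphi\ne0$. Divide $\varphi$ by an entry of largest absolute value. Then $|\varphi|\le1$ everywhere, and $\varphi(k)=1$ at some even $k\in G$.

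Put $a=v(k)$, $s_j=\operatorname{sign}(a_j)$ and $\ell^j=m_j^{s_j}(k)$. Each $\ell^j$ is odd and adjacent to $k$. If $a_j\ne0$, then $\ell^j$ also lies in $G$. This is clear when $|k_j|<n$. When $|k_j|=n$, the coordinate $k_j$ is even, so $\ell^j=k+s_je_j$, and condition 1 says that this step goes inward.

For each $j$ with $a_j\ne0$, the equation at $\ell^j$, Lemma 2(b) and condition 2 therefore give

$$
|(C_a\varphi)(\ell^j)|=\big|(C_a\varphi)(\ell^j)-(C_{v(\ell^j)}\varphi)(\ell^j)\big|\le\omega.
$$

By Lemma 2(a), formula (2) and the Cauchy–Schwarz inequality,

$$
\|a\|_2^2=(C_aC_a\varphi)(k)=\sum_j|a_j|\,\varepsilon_j(k)\,(C_a\varphi)(\ell^j)\le\omega\|a\|_1\le\sqrt d\,\omega\,\|a\|_2.
$$

Hence $\|v(k)\|_2\le\sqrt d\,\omega$. ∎

### B.3 Proof of Theorem 1

We first recall the basic properties of the projection. Let $Pw$ be a point of $\Theta$ nearest to $w$. For $z\in\Theta$, the function $t\mapsto\|w-Pw-t(z-Pw)\|_2^2$ on $[0,1]$ is smallest at $t=0$, so

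$$
\langle w-Pw,\;z-Pw\rangle\le0. \tag{4}
$$

Adding (4) for the pairs $(w,Pw')$ and $(w',Pw)$ gives $\|Pw-Pw'\|_2^2\le\langle w-w',Pw-Pw'\rangle$. Thus $P$ is uniquely defined and continuous.

By aggregate smoothness, $g$ is continuous, and so is the field $F$ in (3). Choose $R>0$ with $\|\theta-g(\theta)\|_\infty\le R$ for all $\theta\in\Theta$, and let $Q=[-R,R]^d$. Whenever $|w_j|=R$, we have $w_jF_j(w)\le R^2-R^2=0$.

For even $n$, Lemma 3 therefore applies to $v(k)=F(Rk/n)$. Since $F$ is uniformly continuous on $Q$, we may take $\omega\to0$ as $n\to\infty$. Hence $\inf_Q\|F\|_2=0$, and by compactness $F(w)=0$ for some $w\in Q$.

Set $\theta=Pw$. Then $w-\theta=-g(\theta)$, so (4) reads $\langle g(\theta),z-\theta\rangle\ge0$ for all $z\in\Theta$. This is (1), and $\theta$ is locally stable. ∎

## C Proofs for Section 3

*Proof of Proposition 4.* The induced density is

$$
p_\theta(2j+r,y)=\frac{1+(2y-1)\sin\big(2\pi(r-T_j(\theta))\big)}{2d},
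$$

and the risk is

$$
\mathrm{DPR}(\theta,\theta')=\sum_{j=1}^d\Big(\int_0^{\theta_j'}p_\theta(2j+r,1)\,dr+\int_{\theta_j'}^1p_\theta(2j+r,0)\,dr\Big).
$$

Differentiating gives

$$
\partial_{\theta_j'}\mathrm{DPR}(\theta,\theta')=\frac1d\sin\big(2\pi(\theta_j'-T_j(\theta))\big). \tag{5}
$$

This is jointly continuous, so aggregate smoothness holds.

Now assume $T(\Theta)\subseteq\Theta$. If $T(\theta)=\theta$, then $g(\theta)=0$ and $\theta$ is locally stable. Conversely, let $\theta$ be locally stable and put $u=\theta-T(\theta)\in(-\frac12,\frac12)^d$. Taking $z=T(\theta)$ in (1) gives $\sum_ju_j\sin(2\pi u_j)\le0$. Each term is positive unless $u_j=0$, so $u=0$. ∎
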